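# On the number of hidden layers needed by fully connected neural network regression estimates with sigmoid activation function

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fully connected sigmoid networks of fixed depth attain optimal rates in hierarchical composition models, up to logarithmic factors. We determine the smallest depth with this property for one such model: the additive model with unknown link in dimension $d$, with $p$-smooth components and $1\le p<2d/(d+2)$. For networks with $r$ neurons in every layer and polynomially bounded weights, the answer is three hidden layers.

In the Lipschitz case the following holds up to logarithmic factors. Three hidden layers give approximation error $r^{-2}$. Two hidden layers give $r^{-1}$, and for one explicit function they cannot beat $r^{-1-2/d}$. Least squares over networks bounded in supremum norm, with deterministic width and a sufficiently large polynomial weight bound, converges at rate $n^{-2/3}$ with three hidden layers. With two hidden layers its best worst-case rate lies between $n^{-1/2}$ and $n^{-1/2-1/(2d+2)}$. The lower bound goes beyond parameter counting. It rests on a version of the method of shifted partial derivatives that is stable under $L_2$ perturbations.

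## 1 Introduction

A fully connected deep neural network (DNN) of width $r$ and fixed depth has about $r^2$ weights. Optimal rates for such networks rely on constructions that turn almost all of these weights into accuracy. We ask how many layers this requires.

### 1.1 Nonparametric regression

Let $(\mathbf X,Y),(\mathbf X_1,Y_1),\dots,(\mathbf X_n,Y_n)$ be i.i.d. with values in $[0,1]^d\times\mathbb R$, where $d\ge2$. An estimator $m_n$ of $m(\mathbf x)=\mathrm E\{Y\mid\mathbf X=\mathbf x\}$ is judged by its risk
$$\mathcal R(m_n)=\mathrm E\int|m_n(\mathbf x)-m(\mathbf x)|^2\,\mathrm P_{\mathbf X}(d\mathbf x).$$

### 1.2 Neural networks

Let $\sigma(t)=1/(1+e^{-t})$ act componentwise. A network with $L$ hidden layers of widths $k_1,\dots,k_L$ is a function
$$f=A_L\circ\sigma\circ A_{L-1}\circ\dots\circ\sigma\circ A_0,$$
where $A_i:\mathbb R^{k_i}\to\mathbb R^{k_{i+1}}$ is affine, $k_0=d$ and $k_{L+1}=1$. As in Langer [8], $\mathcal F(L,r,\alpha)$ consists of the networks with $k_1=\dots=k_L=r$ whose coefficients are at most $\alpha$ in absolute value.

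### 1.3 Least squares estimator

We study any measurable choice of
$$m_n\in\operatorname*{arg\,min}_{f\in\mathcal F(L,r_n,\alpha_n),\ \|f\|_\infty\le\beta_n}\ \frac1n\sum_{i=1}^n|f(\mathbf X_i)-Y_i|^2, \tag{1}$$
with the supremum norm taken over $[0,1]^d$. The minimum exists by compactness. The constraint on $\|f\|_\infty$ follows Schmidt-Hieber [14]. In [8] the unconstrained minimizer is truncated afterwards, which appends a further nonlinear unit. Since we count layers, we use (1), where the estimator is itself a network of depth $L$.

### 1.4 Curse of dimensionality

Smoothness $p$ alone yields the minimax rate $n^{-2p/(2p+d)}$ [15]. The following model, studied by Horowitz and Mammen [5], has the univariate minimax rate $n^{-2p/(2p+1)}$.

**Definition 1.** Let $p=q+s$ with $q\in\mathbb N_0$ and $0<s\le1$. Call $g:\mathbb R\to\mathbb R$ $(p,C)$-smooth if $g,\dots,g^{(q)}$ are bounded by $C$ and $|g^{(q)}(t)-g^{(q)}(u)|\le C|t-u|^s$. The class $\mathcal G_p$ consists of all functions
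$$m(\mathbf x)=g_0\big(g_1(x^{(1)})+\dots+g_d(x^{(d)})\big)$$
in which $g_0,\dots,g_d$ are $(p,C)$-smooth for some $C$.

In the notation of [8], $\mathcal G_p$ is contained in the class $\mathcal H(3,\{(p,1),(pd,d)\})$ of hierarchical composition models, with the sum as its middle level.

### 1.5 Related results for DNNs

Sparse networks achieve dimension-free rates under composition assumptions [1, 14]. Kohler and Langer [7] obtained such rates for fully connected ReLU networks; see [11] for a recent extension. Langer [8, 9] treated the sigmoid. For $\mathcal G_p$ with $p\ge1$, her theorems give approximation error $O(r^{-2p})$ and the minimax rate up to logarithms, using $3(8+\lceil\log_2(pd+1)\rceil)$ hidden layers. For a single smooth function, Liu, Wang, Wu and Zhang [10] reach the corresponding uniform approximation rate with six hidden layers.

The standard lower bounds do not exclude that two hidden layers suffice for $\mathcal G_p$. Counting parameters stops at $r^{-2p}$, up to logarithms. Counting oscillations along lines, as in [16], stops at the same place, because two layers can produce $r^2$ oscillations. The Fourier arguments of [4, 18] concern one hidden layer in growing dimension. The functions in [18], like ours, have a product structure.

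### 1.6 Main result in this article

For $1\le p<2d/(d+2)$, equal widths and polynomially bounded weights, we show that three hidden layers attain $r^{-2p}$ up to logarithms, while one or two miss it by a power of $r$. To our knowledge, this is the first bound for two-hidden-layer sigmoid networks in such a model that improves polynomially on parameter counting.

The lower bound measures a function by the dimension of the space obtained from it through multiplication by monomials and differentiation. This measure is due to Bernstein [2]. Kayal [6] used it, as the method of shifted partial derivatives, against exact representations by sums of powers of polynomials. We show that it also gives lower bounds for approximation in $L_2$.

### 1.7 Notation and outline

The norms $\|\cdot\|_2$ and $\|\cdot\|_\infty$ refer to $[0,1]^d$, and $\|\cdot\|_F$ is the Frobenius norm. For $\omega\in\mathbb Z^d$ we put $\hat f(\omega)=\int_{[0,1]^d}f(\mathbf y)e^{-2\pi i\omega\cdot\mathbf y}d\mathbf y$. The letter $c$ denotes positive constants that may change between occurrences. They do not depend on the sample size or the widths.

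Section 2 states the statistical result, Section 3 contains the approximation bounds, and Section 4 derives the former from the latter.

## 2 Main result

**Theorem 1.** *Let $p\ge1$, and let $m_n$ be given by (1) with $\alpha_n=n^{c_1}$, where $c_1$ is any sufficiently large constant.*

**a)** *Let $L\in\{2,3\}$, $m\in\mathcal G_p$ and $\mathrm E\exp(c_2Y^2)<\infty$ for some $c_2>0$. Put $r_n=\lceil(\ln n)^2n^{1/(2(L-1)p+2)}\rceil$ and $\beta_n=c_3\ln n$ with $c_3$ sufficiently large. Then, for large $n$,*
$$\mathcal R(m_n)\le c\,(\ln n)^7\,n^{-\frac{(L-1)p}{(L-1)p+1}}.$$

**b)** *Let $L\in\{1,2\}$, $p<2$ and $\kappa=p^2(L-1+2/d)$. Let $r_n\in\mathbb N$ and $\beta_n\in[2,\infty]$ be arbitrary deterministic sequences. There is a distribution of $(\mathbf X,Y)$, not depending on $n$, with $Y$ bounded and $m\in\mathcal G_p$, such that for infinitely many $n$ every choice of $m_n$ satisfies*
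$$\mathcal R(m_n)\ge(\ln n)^{-c}\,n^{-\frac{2\kappa}{2\kappa+L}}.$$

**Remark 1.** If $p<2d/(d+2)$, both exponents in b) are smaller than $2p/(2p+1)$. Three is then the smallest depth at which (1) attains the minimax rate up to logarithms. For $p=1$, the best exponent $\theta$ of a rate $n^{-\theta}$ valid for all distributions in the model is as follows.

| Hidden layers | Exponent |
|---|---|
| 1 | $\theta\le 4/(d+4)$ |
| 2 | $1/2\le\theta\le1/2+1/(2d+2)$ |
| 3 | $\theta=2/3$ |

In particular, the bound for two hidden layers is sharp as $d\to\infty$.

**Remark 2.** Part a) holds with the same proof for the truncated estimator of [8]. We do not prove b) for truncated networks or for data-dependent widths. We also leave open whether two hidden layers suffice when $p\ge2d/(d+2)$.

## 3 Approximation of additive models with unknown link by DNNs

**Theorem 2.**

**a)** *Let $p\ge1$, $m\in\mathcal G_p$ and $L\in\{2,3\}$. For large $r$ there is $f\in\mathcal F(L,r,r^c)$ with*
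$$\|f-m\|_\infty\le c\,\big((\ln r)^2/r\big)^{(L-1)p}.$$

**b)** *Let $1\le p<2$. There are $m^*\in\mathcal G_p$ and $c_4,c_5>0$, depending only on $p$ and $d$, with the following property. Every network $f$ with two hidden layers of widths $k_1,k_2$ and coefficients bounded by $\alpha\ge1$ satisfies*
$$\|f-m^*\|_2\ge c_4\,\big(\ln(3\alpha k_1k_2)\big)^{-c_5}\,\big(k_1k_2^{2/d}\big)^{-p^2}.$$
*For one hidden layer of width $k_2$, the same bound holds with $k_1=1$.*

**Remark 3.** The weight bound enters only through its logarithm, so the exponent in b) persists for $k_1=k_2=r$ and $\alpha=\exp(r^{o(1)})$.

We need five auxiliary results. The first two serve part a). A *power network* is defined like a sigmoid network, except that each neuron applies $t\mapsto t_+^k$ for some $k\in\{1,\dots,k_0\}$, which may vary between neurons.

**Lemma 1.** *Fix $L$ and $k_0$, and let $B\ge3$. Let $F$ be a power network with $L$ hidden layers, at most $w\le B$ neurons per layer and coefficients bounded by $B$. Then some $f\in\mathcal F(L,\lceil cw(\ln B)^2\rceil,B^c)$ satisfies $\|f-F\|_\infty\le1/B$.*

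**Proof of Lemma 1.** We first approximate $t_+^k$ on $[-1,1]$ within $O(2^{-J})$, using one layer of $O(J^2)$ sigmoid neurons with coefficients $2^{O(J)}$.

Monomials are handled in the standard way (cf. [12]). Choose $b$ with $\sigma^{(i)}(b)\ne0$. The $i$-th difference quotient of $v\mapsto\sigma(vt+b)$ at $0$ with step $\eta$ equals $\sigma^{(i)}(b)t^i+O(\eta)$. It uses $i+1$ neurons and coefficients $O(\eta^{-i})$.

Let $k$ be even. With $a_\nu=(\nu+\frac12)\pi$ we have
$$2\sigma(2t)-1=\tanh t=\sum_{\nu\ge0}\frac{2t}{t^2+a_\nu^2}.$$
If $T$ is the Taylor polynomial of $\tanh$ of degree $k-1$ at $0$, then
$$\rho(t):=\tanh t-T(t)=(-1)^{k/2}\sum_{\nu\ge0}\frac{2t^{k+1}}{a_\nu^k(t^2+a_\nu^2)}.$$
Thus $\rho$ is odd, has constant sign on $(0,\infty)$, and satisfies $|\rho(t)|\le c\min\{|t|^{k+1},|t|^{k-1}\}$. Hence
$$\int_0^\infty\rho(vt)v^{-k-1}dv=\gamma\operatorname{sign}(t)\,t^k=\gamma\,(2t_+^k-t^k)$$
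with $\gamma\ne0$. Restricting the integral to $[2^{-J},2^J]$ costs $O(2^{-J})$. The contribution of $T$ is then a polynomial in $t$ with coefficients $2^{O(J)}$, which we approximate as above.

Split the remaining integral into $2J$ intervals $[u,2u]$. The disc $|v-3u/2|\le u$ lies in the sector $|\arg v|\le\pi/4$. On this disc, $\tanh(vt)v^{-k-1}$ is therefore holomorphic in $v$ and bounded by $2^{O(J)}$, uniformly in real $t$. Its Taylor series at $3u/2$ converges on $[u,2u]$ with ratio $1/2$. So a Gauss rule with $O(J)$ nodes has error at most $2^{-2J}$, and each node is one neuron.

For odd $k$, take a difference quotient of $t_+^{k+1}$ with step $2^{-J}$, and use the rescaled even case with $2J$ in place of $J$.

Finally, all values in $F$ on $[0,1]^d$ are bounded by $B^c$. The same holds for the Lipschitz constants of its layers within distance one of these values. Replace each neuron by a rescaled copy of the above approximation with $J=\lceil c\ln B\rceil$, and merge consecutive affine maps. ∎

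We also use a standard property of splines. If $g$ is $(p,C)$-smooth, $0<h\le1$ and $b>0$, there are coefficients $|\gamma_\nu|\le ch^{-q-1}$ with
$$\Big|g(u)-\sum_{|\nu|\le b/h+q+2}\gamma_\nu(u-\nu h)_+^{q+1}\Big|\le ch^p\qquad(|u|\le b), \tag{2}$$
where $c$ depends only on $p$ and $C$. To obtain (2), take a local quasi-interpolant of degree $q+1$ with knots $h\mathbb Z$ [3, Chapters 5 and 7] and expand its B-splines in truncated powers.

An *$M$-spline* is a continuous function that is affine on every interval $[i/M,(i+1)/M]$. The next lemma uses the two-scale partition of [7, 9]. The additional point is that the coarse cell can be selected from a rough estimate $\bar t$ of the argument $t$.

**Lemma 2.** *Let $g$ be $(p,C)$-smooth and $a\in\mathbb N$. For integers $M\ge2$ there are at most $cM$ numbers $\gamma_\mu$ and $M$-splines $v_\mu$, all bounded by $M^c$ (the latter on $[-a,a]$), such that*
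$$\Big|g(t)-\sum_\mu\gamma_\mu\big(t+v_\mu(\bar t)\big)_+^{q+2}\Big|\le cM^{-2p}$$
*whenever $|\bar t|\le a$ and $|t-\bar t|\le a/M$.*

**Proof of Lemma 2.** For $|i|\le aM$ let $\chi_i(u)=(1-|Mu-i|)_+$. These functions sum to one on $[-a,a]$. For $e\in\{0,1,2\}$, let $b_e$ be the $M$-spline that equals $i/M$ on $[(i-1)/M,(i+1)/M]$ whenever $i\equiv e\pmod3$.

Apply (2) to $g(i/M+\cdot)$ with $h=M^{-2}$ and $b=(a+1)/M$. This gives coefficients $\gamma_{i\nu}$ with $|\nu|\le cM$. Put $w_{e\nu}=\sum_{i\equiv e}\gamma_{i\nu}\chi_i$. If $\chi_i(\bar t)\ne0$ and $i\equiv e$, then $b_e(\bar t)=i/M$ and $|t-i/M|\le b$. Therefore
$$g(t)=\sum_i\chi_i(\bar t)g(t)=\sum_{e,\nu}w_{e\nu}(\bar t)\,\big(t-b_e(\bar t)-\nu h\big)_+^{q+1}+O(M^{-2p}).$$
Replace each product $wz_+^{q+1}$ by
$$\frac{(z+\eta w)_+^{q+2}-z_+^{q+2}}{(q+2)\eta}.$$
Each replacement causes an error of at most $c\eta w^2(|z|+\eta|w|)^q$. It suffices to take $\eta=M^{-c}$ with $c$ large. ∎

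The remaining lemmas serve part b).

**Lemma 3.** *For $\Lambda\in\mathbb N$ there is a polynomial $S$ of degree at most $4\Lambda^2$ such that*
$$\tilde\sigma(t)=S(t)\mathbf 1_{\{t>-\Lambda\}}+(1-S(t))\mathbf 1_{\{t>\Lambda\}}$$
*satisfies $|\sigma-\tilde\sigma|\le e^{-\Lambda}$ on $\mathbb R$.*

**Proof of Lemma 3.** Outside $(-\Lambda,\Lambda]$ this is immediate. We have $|\sigma(z)|\le1$ for $|\operatorname{Im}z|\le\pi/2$. So $z\mapsto\sigma(\Lambda z)$ is holomorphic and bounded by one in the Bernstein ellipse with parameter $\varrho=1+1/\Lambda$. On $[-1,1]$, any such function is within $2\varrho^{-k}/(\varrho-1)$ of a polynomial of degree $k$ [17, Theorem 8.2]. For $k=4\Lambda^2$ this is at most $2\Lambda16^{-\Lambda}\le e^{-\Lambda}$. ∎

A *piece of degree $D$* is a function $Q\,\mathbf 1_{\{P>0\}}$ on $(0,1)^d$, where $P$ and $Q$ are real polynomials of total degree at most $D$. Their coefficients are unrestricted. The following proof uses Bernstein's idea [2] of continuation in an exponent.

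**Lemma 4.** *Let $u$ be a piece of degree $D\ge1$, and let $t\in\mathbb N$. The functions*
$$\omega\mapsto\omega^{\mathbf b}\,\widehat{\mathbf y^{\mathbf a}u}(\omega),\qquad \mathbf a,\mathbf b\in\mathbb N_0^d,\quad\|\mathbf a\|_1,\|\mathbf b\|_1\le t,$$
*span a complex vector space of dimension at most $\Delta=(4dtD)^d$.*

**Proof of Lemma 4.** Put
$$\Omega=\{\mathbf y\in(0,1)^d:P(\mathbf y)>0\},\qquad\Pi(\mathbf y)=P(\mathbf y)\prod_{k=1}^dy^{(k)}(1-y^{(k)}).$$
The polynomial $\Pi$ is positive on $\Omega$ and vanishes on $\partial\Omega$. For $\operatorname{Re}z>0$ let $w_z=\Pi^z$ on $\Omega$ and $w_z=0$ elsewhere. For real $z>1$, this compactly supported function is continuously differentiable on $\mathbb R^d$, with $\partial_kw_z=z(\partial_k\Pi)w_{z-1}$.

For real $z>t$, the product rule gives
$$\partial^{\mathbf b}(\mathbf y^{\mathbf a}Qw_z)=V_{\mathbf a,\mathbf b,z}\,w_{z-t},$$
where $V_{\mathbf a,\mathbf b,z}$ is a polynomial of degree at most $t+D+t(D+2d)<4dtD$. For fixed $z$, all these functions lie in a space of dimension at most $\Delta$. Taking Fourier transforms, we find that every minor of order $\Delta+1$ of the matrix
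$$\Big(\omega^{\mathbf b}\,\widehat{\mathbf y^{\mathbf a}Qw_z}(\omega)\Big)_{(\mathbf a,\mathbf b),\,\omega}$$
vanishes for $z>t$. These minors are holomorphic in $\operatorname{Re}z>0$, so they vanish on the whole half-plane. As $z\downarrow0$, the function $Qw_z$ converges boundedly to $u$. Hence the minors vanish for $u$ too. ∎

For a power of two $N$, let $\varepsilon_1,\dots,\varepsilon_N\in\{-1,1\}$ be the Rudin–Shapiro signs. They satisfy $|\sum_a\varepsilon_ae^{ia\theta}|\le\sqrt{2N}$ for all real $\theta$ [13]. Define
$$\phi_N(y)=2+\frac1{\sqrt N}\sum_{a=1}^N\varepsilon_a\cos(2\pi Nay),\qquad\Phi_N(\mathbf y)=\prod_{k=1}^d\phi_N(y^{(k)}).$$
Then $\phi_N$ has period one and $1/2\le\phi_N\le4$.

**Lemma 5.** *If $f$ is a sum of $J$ pieces of degree $D\ge1$ and $N^d\ge2J(400d^2D)^d$, then $\|f-\Phi_N\|_2\ge2^{-d-1}$.*

**Proof of Lemma 5.** To $v\in L_2([0,1]^d)$ assign the $N^{2d}\times N^{2d}$ matrix
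$$A_v\big((\xi,\tau),\omega\big)=e^{2\pi i\,\tau\cdot\omega/N^2}\,\hat v(\omega-\xi),$$
where $\xi,\tau\in\{0,\dots,N-1\}^d$ and $\omega\in\{N,\dots,N^2+N-1\}^d$. By Bessel's inequality each row has norm at most $\|v\|_2$, so
$$\|A_v\|_F\le N^d\|v\|_2. \tag{3}$$

Consider the corresponding matrix for $\phi_N$ in one variable. Its row $(\xi,\tau)$ is supported on the columns $\omega=\xi+Na$ with $1\le a\le N$, where its entries are
$$\frac{\varepsilon_a}{2\sqrt N}\,e^{2\pi i\tau\xi/N^2}e^{2\pi i\tau a/N}.$$
These rows are orthogonal and have norm $1/2$. Taking tensor products shows that $2^dA_{\Phi_N}$ is unitary. Consequently, every matrix $B$ of rank at most $N^{2d}/2$ satisfies
$$\|A_{\Phi_N}-B\|_F\ge2^{-d}N^d/\sqrt2. \tag{4}$$

Suppose now that $\|f-\Phi_N\|_2<2^{-d-1}$, so that $\int|f|\le4^d+1$. The entries of $A_f$ are
$$\int_{[0,1]^d}f(\mathbf y)\,e^{i\theta}\,e^{-2\pi i\omega\cdot\mathbf y}d\mathbf y,\qquad\theta=2\pi\big(\tau\cdot\omega/N^2+\xi\cdot\mathbf y\big),$$
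and $|\theta|\le4\pi dN$. Define $B$ by replacing $e^{i\theta}$ with its Taylor polynomial of degree $t=100dN$ in $\theta$. The remainder is at most $(4\pi e/100)^{t+1}\le2^{-t}$.

Each row of $B$ is a linear combination of the functions $\omega^{\mathbf b}\widehat{\mathbf y^{\mathbf a}f}(\omega)$ with $\|\mathbf a\|_1,\|\mathbf b\|_1\le t$. Applying Lemma 4 to each piece gives
$$\operatorname{rank}B\le J(400d^2ND)^d\le N^{2d}/2.$$
On the other hand, (3) yields
$$\|A_{\Phi_N}-B\|_F\le2^{-d-1}N^d+N^{2d}(4^d+1)2^{-100dN}<2^{-d}N^d/\sqrt2.$$
This contradicts (4). ∎

**Proof of Theorem 2 a).** We construct a power network with $L$ hidden layers, width $O(M)$, coefficients at most $M^c$ and error $O(M^{-(L-1)p})$. The assertion then follows from Lemma 1, with $B$ a large power of $M$ and $M=\lfloor r/(c(\ln r)^2)\rfloor$. Write $H(\mathbf x)=\sum_kg_k(x^{(k)})$, and note that $g_0,\dots,g_d$ are Lipschitz continuous.

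For $L=2$, apply (2) with $h=1/M$ to $g_1,\dots,g_d$ in the first layer and to $g_0$ in the second.

For $L=3$, let $a$ be a sufficiently large fixed integer.

- The first layer computes all $(x^{(k)}-i/M)_+$ with $0\le i<M$. Every $M$-spline of a coordinate is an affine function of this layer. So is the sum $\bar H$ of the piecewise linear interpolants of $g_1,\dots,g_d$, and $\|\bar H-H\|_\infty\le c/M$.
- The second layer contains the neurons of Lemma 2 for each $g_k$, with $t=\bar t=x^{(k)}$. A linear combination $\tilde H$ of them satisfies $\|\tilde H-H\|_\infty\le cM^{-2p}$. This layer also computes $(\bar H-i/M)_+$ for $|i|\le aM$, which provides every $M$-spline of $\bar H$.
- The third layer contains the neurons of Lemma 2 for $g_0$, with $t=\tilde H$ and $\bar t=\bar H$.

The output differs from $g_0(\tilde H)$, and hence from $m$, by $O(M^{-2p})$. ∎

**Proof of Theorem 2 b).** The proof has three steps.

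*Step 1: The function $m^*$.* Enumerate all pairs of powers of two, including $2^0$, as $(N_j,R_j)_{j\ge1}$ in order of nondecreasing product. Then
$$\log_2(2N_jR_j)\le j\le\big(\log_2(2N_jR_j)\big)^2.$$
Put
$$\delta_j=\frac1{8j^2},\qquad I_j=\Big[\frac1j,\frac1j+\delta_j\Big],\qquad y_j(x)=\frac{x-1/j}{\delta_j},\qquad\lambda_j=\frac{R_jN_j^2}{\delta_j}.$$
Fix smooth functions $\psi$ and $\zeta$, supported in $(-1,2)$ and $(-3d,3d)$ respectively, with $\psi=1$ on $[0,1]$ and $\zeta(v)=e^v$ for $|v|\le2d$. Define
$$g(x)=\sum_{j\ge j_0}\psi(y_j(x))\Big(j^{-4}+\lambda_j^{-p}\ln\phi_{N_j}\big(R_jy_j(x)\big)\Big),$$
$$g_0(t)=\sum_{j\ge j_0}\lambda_j^{-p^2}\zeta\big(\lambda_j^p(t-dj^{-4})\big),\qquad m^*(\mathbf x)=g_0\Big(\sum_{k=1}^dg(x^{(k)})\Big).$$
The terms of $g$ have disjoint supports. Since $\lambda_j\ge2^{\sqrt j-1}$, the same is true for $g_0$ if $j_0\ge2$ is large enough.

To check smoothness, note that if $\mu\ge1$ and $|v^{(i)}|\le c\mu^i$ for $i=0,1,2$, then $\mu^{-p}v$ is $(p,C)$-smooth with $C$ independent of $\mu$. Bernstein's inequality for trigonometric polynomials gives $|\phi_N^{(i)}|\le4(2\pi N^2)^i$. The observation therefore applies with $\mu=j^2$ and $\mu=\lambda_j$ to the two parts of each term of $g$, and with $\mu=\lambda_j^p$ to the terms of $g_0$.

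The terms tend to zero uniformly, and for $p>1$ so do their first derivatives. At any two points, at most two terms contribute. Thus $g$ and $g_0$ are $(p,C)$-smooth for some $C$, and $m^*\in\mathcal G_p$. By construction,
$$m^*(\mathbf x)=\lambda_j^{-p^2}\,\Phi_{N_j}\big(R_jy_j(x^{(1)}),\dots,R_jy_j(x^{(d)})\big)\qquad(\mathbf x\in I_j^d,\ j\ge j_0). \tag{5}$$

*Step 2: Choice of the scale.* Let $\Lambda=\lceil K\ln(3\alpha k_1k_2)\rceil$, with a constant $K\ge1$ fixed below, and let $D=16\Lambda^4$. Let $N$ and $R$ be the smallest powers of two with
$$N\ge2^{j_0},\qquad N^d\ge2(2k_2+1)(400d^2D)^d,\qquad R\ge4dk_1.$$
For one hidden layer, take $R=1$ instead. The index $j$ of $(N,R)$ satisfies
$$j_0\le j\le c\Lambda^2,\qquad\delta_j^{-1}\le c\Lambda^4,\qquad\lambda_j\le c\Lambda^{12}k_1k_2^{2/d}, \tag{6}$$
with $c$ independent of $K$.

Obtain $\tilde f$ from $f$ by replacing $\sigma$ everywhere with the function $\tilde\sigma$ of Lemma 3. Since $\sigma$ is 1-Lipschitz,
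$$\|f-\tilde f\|_\infty\le2\alpha^2k_1k_2e^{-\Lambda}\le2^{-d-2}\lambda_j^{-p^2}. \tag{7}$$
The second inequality holds for a sufficiently large $K$ depending only on $p$ and $d$. Indeed, $\Lambda\ge K$, and (6) gives $\alpha^2k_1k_2\lambda_j^{p^2}\le c\Lambda^{48}e^{5\Lambda/K}$.

*Step 3: Approximation error.* Divide $I_j^d$ into $R^d$ congruent open cells. A hyperplane meets at most $dR^{d-1}$ of them. To see this, consider the columns of cells in the direction of the largest coordinate of its normal; it meets at most $d$ cells in each column.

For two hidden layers, there are at most $2k_1$ hyperplanes on which the argument of a nonconstant first-layer neuron equals $\pm\Lambda$. As $R\ge4dk_1$, at least half of the cells meet none of them. Call these cells good.

On a good cell, every first-layer neuron of $\tilde f$ is a polynomial of degree at most $4\Lambda^2$. So is the argument $P$ of every second-layer neuron. The output of that neuron is
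$$S(P)\mathbf 1_{\{P+\Lambda>0\}}+(1-S(P))\mathbf 1_{\{P-\Lambda>0\}}.$$
After the cell is rescaled to $(0,1)^d$, the function $\tilde f$ is thus a sum of $2k_2+1$ pieces of degree $D$. For one hidden layer, the same conclusion holds on the single cell.

By (5), the rescaling turns $m^*$ into $\lambda_j^{-p^2}\Phi_N$. Lemma 5 and (7) show that the root mean square of $f-m^*$ on each good cell is at least $2^{-d-2}\lambda_j^{-p^2}$. Summing over the good cells, we obtain
$$\|f-m^*\|_2^2\ge\tfrac12\,\delta_j^d\,4^{-d-2}\lambda_j^{-2p^2}.$$
Inserting (6) completes the proof. ∎

**Remark 4.** For the ReLU, Lemma 3 is not needed: on a cell that avoids the $k_1$ first-layer hyperplanes, each second-layer neuron is a piece of degree one. Theorem 2 b) therefore holds for ReLU networks with arbitrary real weights, with $\ln(3k_1k_2)$ in place of $\ln(3\alpha k_1k_2)$.

## 4 Proof of the main result

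### 4.1 An auxiliary result from empirical process theory

The following bound combines Lemmas 3 and 4 of [8]; see also the supplement of [1].

**Lemma 6.** *Let $m$ be bounded, let $\mathrm E\exp(c_2Y^2)<\infty$, and fix $L$. Let $\mathcal F_n\subseteq\mathcal F(L,r_n,n^{c_1})$ with $r_n\le n$. Let $m_n$ be a least squares estimator over $\mathcal F_n$, truncated at $\pm c_3\ln n$ with $c_3$ sufficiently large. Then, for large $n$,*
$$\mathcal R(m_n)\le c\,\frac{(\ln n)^3r_n^2}{n}+2\inf_{f\in\mathcal F_n}\int|f-m|^2\,d\mathrm P_{\mathbf X}.$$

### 4.2 Interpolation on a grid

For $L\in\{1,2\}$ let $G(k)=\{0,1/k,\dots,1\}^L\times\{0\}^{d-L}$.

**Lemma 7.** *Let $n\ge3$ and $k\le n$. For every $v:G(k)\to[-1,1]$ there is $f\in\mathcal F(L,\lceil ck(\ln n)^2\rceil,n^c)$ with $\|f\|_\infty\le2$ and $|f-v|\le1/n$ on $G(k)$.*

**Proof of Lemma 7.** For $L=1$, take the piecewise linear interpolant. For $L=2$, take the piecewise bilinear interpolant. It is a sum of $k+1$ products of a $k$-spline of $x^{(1)}$ with a $k$-spline of $x^{(2)}$. Each product needs four second-layer neurons, since $4uw=(u+w)^2-(u-w)^2$ and $t^2=t_+^2+(-t)_+^2$.

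In both cases we have a power network that is bounded by one, with $L$ hidden layers, width $O(k)$ and coefficients $O(k)$. Now apply Lemma 1. ∎

### 4.3 Proof of Theorem 1

**a)** For large $n$, the network from Theorem 2 a) is admissible in (1). Truncation at $\beta_n$ does not change the estimator (1) on $[0,1]^d$. Lemma 6 therefore gives
$$\mathcal R(m_n)\le c\,\frac{(\ln n)^3r_n^2}{n}+c\Big(\frac{(\ln n)^2}{r_n}\Big)^{2(L-1)p}.$$
Inserting $r_n$ yields the assertion.

**b)** Put $\rho_n=n^{1/(2\kappa+L)}$.

*Case 1: $r_n\le\rho_n$ for infinitely many $n$.* Let $\mathbf X$ be uniform on $[0,1]^d$ and $Y=m^*(\mathbf X)$. For all large such $n$, Theorem 2 b) gives
$$\mathcal R(m_n)\ge(\ln n)^{-c}r_n^{-2\kappa}\ge(\ln n)^{-c}n^{-2\kappa/(2\kappa+L)}.$$

*Case 2: $r_n>\rho_n$ for all large $n$.* Let $k(n)$ be the largest power of two not exceeding $\rho_n/(\ln n)^3$. Choose $n_1<n_2<\dots$ with $n_1$ large, $\ln n_{i+1}\ge8n_i$ and $k(n_i)$ increasing. The grids $G(k(n_i))$ are then nested.

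With probability $1/\ln n_i$, draw $\mathbf X$ uniformly from $G(k(n_i))$. With the remaining probability, put $\mathbf X=\mathbf 0$. Let $Y$ be uniform on $\{-1,1\}$ and independent of $\mathbf X$, so that $m=0\in\mathcal G_p$.

Fix a large $i$, and write $n=n_i$ and $G=G(k(n))$. Let $E$ be the event $\{\mathbf X_1,\dots,\mathbf X_n\}=G$. Some observation falls outside $G$ with probability at most $n\sum_{l>i}1/\ln n_l\le1/4$. Some point of $G$ is missed with probability at most
$$|G|\exp\Big(-\frac{n}{|G|\ln n}\Big)\le\frac14,$$
because $|G|\le n^{L/(2\kappa+L)}$. Hence $\mathrm P(E)\ge1/2$.

On $E$, let $N_{\mathbf x}\ge1$ be the number of observations at $\mathbf x\in G$, and let $\bar Y_{\mathbf x}$ be their mean response. The network that Lemma 7 provides for these means is admissible in (1). Comparing empirical risks gives
$$\sum_{\mathbf x\in G}N_{\mathbf x}\big(m_n(\mathbf x)-\bar Y_{\mathbf x}\big)^2\le\frac1n,\qquad\text{so}\qquad\sum_{\mathbf x\in G}m_n(\mathbf x)^2\ge\frac12\sum_{\mathbf x\in G}\bar Y_{\mathbf x}^2-\frac1n.$$
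Given the design points, $\sum_{\mathbf x}\bar Y_{\mathbf x}^2$ has expectation $\sum_{\mathbf x}1/N_{\mathbf x}\ge|G|^2/n$, by the Cauchy–Schwarz inequality. Every point of $G$ has mass at least $1/(|G|\ln n)$. Therefore
$$\mathcal R(m_n)\ge\frac1{2|G|\ln n}\Big(\frac{|G|^2}{2n}-\frac1n\Big)\ge\frac{|G|}{8n\ln n}\ge(\ln n)^{-c}\,n^{-2\kappa/(2\kappa+L)}.\qquad∎$$
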